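# Sharp Consistency Thresholds for the Support Vector Machine Information Criterion in Diverging Model Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2016a) proved that an information criterion for the linear support vector machine is model selection consistent. Their theorem needs a fixed number $q$ of relevant features, fixed signals, $\log p=o(n^{1/5})$, and a search confined to models of size $o(\sqrt n)$. We remove all four restrictions. Under a moment condition and a curvature condition, the criterion finds the true model among all $2^p$ subsets whenever its penalty $a_n$ per feature satisfies $q+\log p\ll a_n\ll n\beta_{\min}^2$. None of these three terms can be improved in order. For Gaussian irrelevant features we determine the exact boundary at which the probability of correct selection passes from one to zero. When $\log p=o(n)$, this gives the sharp constants at both ends of the penalty range. When $p=e^{\alpha n}$, it gives the critical exponent $\alpha^*>0$ beyond which every penalty fails.

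**Keywords:** Diverging Model Spaces, Feature Selection, Information Criterion, Phase Transition, Support Vector Machines

## 1. Introduction

This paper concerns feature selection for the linear support vector machine (SVM) with $n$ observations and $p$ features, of which only $q$ are relevant. In applications such as gene selection, $p$ is far larger than $n$, and some irrelevant features will reduce the training loss by chance. An information criterion guards against this by charging a penalty for each selected feature. Our goal is to determine which penalties identify the relevant features, and how large $p$ can be before none does.

Much is known about estimation for sparse SVMs. Koo et al. (2008) gave a Bahadur representation in fixed dimension, and Zhang et al. (2016b) proved an oracle property for non-convex penalties. Peng et al. (2016) obtained the error rate $\sqrt{q\log p/n}$ for the $L_1$ penalty, and Dedieu (2019) replaced $\log p$ by $\log(p/q)$. Chen and Lee (2020) obtained comparable rates for $\ell_0$ penalties and Lipschitz losses. After thresholding, such bounds identify the true model when $n\beta_{\min}^2$ dominates the product $q\log(p/q)$, where $\beta_{\min}$ is the smallest signal. Tan et al. (2022) reach weaker signals in smoothed quantile regression, using a conditional quantile model with a smooth error density. The SVM comes with no such model.

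Information criteria for large model spaces were studied by Chen and Chen (2008) for linear regression, by Lee et al. (2014) for quantile regression, and by Kim and Jeon (2016) for a general class of losses. The SVM criterion is due to Claeskens et al. (2008). The closest work to ours is Zhang et al. (2016a). Their Theorem 5 proves consistency over models of size $O(n^\kappa)$, $\kappa<1/2$, for fixed $q$, fixed signals and $\log p=O(n^\gamma)$ with $\gamma<(1-2\kappa)/5$. They leave diverging $q$ and vanishing signals open, and remark that an unrestricted search would need $p=o(\sqrt n)$.

We strengthen their theorem in two steps. Theorem 2 allows an unrestricted search, $\log p$ of order $n$, and $q$ up to $o(\sqrt n)$. Its signal condition involves the sum $q+\log p$ in place of the product. Theorem 6 then gives matching conditions for success and failure, with exact constants, when the irrelevant features are Gaussian. Exact limits for optimal procedures in known probabilistic models were found by Jin et al. (2011) and Scarlett and Cevher (2017). Fan and Zhou (2016) studied the best spurious fit when no feature is relevant. We know of no earlier exact threshold for the SVM criterion.

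Several tools are borrowed. Localization by contraction and convexity follows van de Geer (2008). The function $g$ in Section 3.3 is a distortion–rate function for a random codebook (Dembo and Kontoyiannis, 2002), and its dual form is familiar from mismatched decoding (Scarlett et al., 2020). Divergence constraints of a similar kind appear for randomly keyed classifiers in arXiv:2612.48763. Lemma 5 combines the block structure of sparse regression codes (Venkataramanan et al., 2014), soft covering (Wyner, 1975; Hou and Kramer, 2013), and the transportation method (Marton, 1986; Talagrand, 1996).

Section 2 defines the criterion and Section 3 states the results. Section 4 works out an example, and Section 5 discusses what remains open. Proofs are in the appendix.

## 2. Support vector machine information criterion

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y\in\{-1,1\}$ and $X\in\mathbb R^{p+1}$ has zeroth coordinate 1. With $H(t)=(1-t)_+$, put
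$$L(\beta)=\mathbb E H(YX^T\beta),\qquad \widehat L(\beta)=\frac1n\sum_{i=1}^nH(Y_iX_i^T\beta).$$
Let $\beta^*$ minimize $L$ and write $L^*=L(\beta^*)$. The support of $\beta$ is $\{j\ge1:\beta_j\ne0\}$, so the intercept is always free. Let $S^*$ be the support of $\beta^*$, with $q=|S^*|\ge1$ and $\beta_{\min}=\min_{j\in S^*}|\beta_j^*|$. The distribution may depend on $n$.

For a model $S$, let $\widehat\beta_S$ minimize $\widehat L(\beta)+(\lambda_n/2)\sum_{j\ge1}\beta_j^2$ over vectors supported in $S$, where $0\le\lambda_n\le1/n$. For $a_n>0$ and $q\le M_n\le p$, define
$$\mathrm{SVMIC}(S)=n\widehat L(\widehat\beta_S)+a_n|S|,\qquad \widehat S=\arg\min_{|S|\le M_n}\mathrm{SVMIC}(S).$$
The criterion of Zhang et al. (2016a) has $\lambda_n=1/n$ and $a_n=L_n\log n$ with $L_n\to\infty$. The search is unrestricted when $M_n=p$. By $\widehat S=S^*$ we mean that $S^*$ is the unique minimizer.

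For every $\beta$ supported in $S$,
$$n\widehat L(\widehat\beta_S)\le n\widehat L(\beta)+\|\beta\|^2/2. \tag{1}$$
In particular $\mathrm{SVMIC}(\emptyset)\le n$, so a model with more than $n/a_n$ features is never selected.

## 3. Theoretical results

### 3.1 Notations and conditions

We write $\|\cdot\|$ for the Euclidean norm, and $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$ for a random variable $Z$. Let $V$ and $b^*$ be the subvectors of $YX$ and $\beta^*$ indexed by $\{0\}\cup S^*$. The positive constants $K,\mu,\rho$ below do not depend on $n$.

**(B1)** Each feature $Z$ satisfies $\|Z\|_m\le K\sqrt m$ for all $m\ge1$.

**(B2)** $L(\beta)-L^*\ge\mu\|\beta-\beta^*\|^2$ whenever $\|\beta-\beta^*\|\le\rho$ and the support of $\beta$ has at most $\min(M_n,n/a_n)$ elements outside $S^*$.

Condition (B1) is weaker than the boundedness condition (A2) of Zhang et al. (2016a). Condition (B2) follows from the lower eigenvalue bound in their (A7), applied to the models $S\cup S^*$ as in the proof of their Lemma 4. We need no densities and no upper eigenvalue bounds. Occasionally we use the further condition
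$$\|u^TV\|_m\le K\sqrt m\quad\text{for all unit vectors }u\text{ and all }m\ge1. \tag{2}$$

Curvature forces $\|\beta^*\|\le B:=\max\{\rho,1/(\mu\rho)\}$. Indeed, if $x=\rho/\|\beta^*\|<1$, convexity gives $\mu\rho^2\le L((1-x)\beta^*)-L^*\le xL(0)=x$.

### 3.2 Consistency for diverging $q$ and an unrestricted search

An overfitted model may exceed $S^*$ by a single feature. A bound of order $|S|\log p$ on its gain in fit would therefore require a penalty of order $q\log p$. The next lemma avoids this by charging $\log p$ only for features outside $S^*$.

**Lemma 1** *Assume (B1)–(B2). There are $C_1,c_1>0$, depending only on $K,\mu,\rho$, such that the following holds with probability at least $1-3e^{-t}$ whenever $t\ge1$ and $C_1(qt+\log p)\le a_n\le n$. Every $\beta$ whose support omits $\ell$ elements of $S^*$ and contains $k\le\min(M_n,n/a_n)$ elements outside $S^*$ satisfies*
$$n\{\widehat L(\beta)-\widehat L(\beta^*)\}\ge c_1\ell\,n\beta_{\min}^2-\max(k,1)\,a_n/8 .$$
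*Under (2), $qt$ may be replaced by $q+t$.*

**Theorem 2** *Assume (B1)–(B2). There are $C,c>0$, depending only on $K,\mu,\rho$, such that for every $t\ge1$ and every $M_n\in[q,p]$,*
$$C(qt+\log p)\le a_n\le c\,n\beta_{\min}^2\quad\Longrightarrow\quad \Pr(\widehat S=S^*)\ge1-3e^{-t}.$$
*Under (2), $qt$ may be replaced by $q+t$.*

Condition (A8) of Zhang et al. (2016a) gives $\log p\ll a_n\ll n$, so Theorem 2 contains their Theorem 5. For fixed $q$ and fixed signals it allows $p=e^{c'n}$ for some $c'>0$. Their discussion suggests that $q=O(n^{a_1})$ could be handled when $n\beta_{\min}^2\gtrsim n^{a_2}$ with $a_2>2a_1$. Theorem 2 shows that $a_2>a_1$ suffices, for any $\log p=o(n^{a_2})$.

One might expect a penalty of order $\log p$ to be enough for every $q$. It is not.

**Proposition 3** *For each $q\ge2$ there is a distribution with $p=q+1$ and $\beta_{\min}=q^{-1/2}$ that satisfies (B1), (B2) and (2) with absolute constants and has the following property. There is an absolute $c>0$ such that $\Pr(\widehat S=S^*)\to0$ if $q\to\infty$, $q\log^2n=o(n)$, $M_n=p$ and $a_n\le cq$.*

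The terms $\log p$ and $n\beta_{\min}^2$ are also necessary, by Corollary 7 below.

### 3.3 The exact boundary of consistency

We now take the irrelevant features to be Gaussian, as in all the simulation designs of Zhang et al. (2016a). No parametric model is imposed on $V$.

**(C1)** The features outside $S^*$ are independent standard normal variables, independent of $V$.

**(C2)** Condition (2) holds, and for a constant $\mu'$ we have $\mu\|\Delta\|^2\le L(\beta^*+\Delta)-L^*\le\mu'\|\Delta\|^2$ whenever $\|\Delta\|\le\rho$.

**(C3)** $q=o(\log p)$, $\log p=O(n)$ and $M_n=o(p)$.

When $n/a_n=o(p)$, the last requirement loses no generality, by the remark after (1).

A model has *type* $(A,k)$ if it consists of $A\subseteq S^*$ and $k$ irrelevant features. The type is *admissible* if $|A|+k\le M_n$. Put
$$r_k=\frac kn\log\frac pk,\qquad r_0=0,\qquad \bar r_k=r_{\max(k,1)}.$$
For a conditional law $Q$ of a real variable $W$ given $V$, let $I(Q)=\mathbb E\,\mathrm{KL}\{Q(\cdot\mid V)\,\|\,N(0,1)\}$, where KL is the Kullback–Leibler divergence. Define
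$$g(b,\sigma;r)=\inf_{I(Q)\le r}\mathbb E_QH(V^Tb+\sigma W),$$
$$G_A(r)=\inf\{g(b,\sigma;r):\sigma\ge0,\ b_j=0\text{ for }j\in S^*\setminus A\}.$$
The function $G_A$ is nonincreasing, and $G_A(0)\le1$ is the smallest hinge risk of the model $A$. Lemma 10(d) expresses $g$ as a one-dimensional supremum.

The intuition is that the roughly $\exp(nr_k)$ choices of irrelevant features can imitate any conditional law with $I(Q)\le r_k$. The best training loss of type $(A,k)$ should then be near $G_A(r_k)$. To decide model selection, the error must be small even on the scale of a single penalty. The next two lemmas provide this accuracy.

**Lemma 4** *Assume (C1)–(C3) and fix $\epsilon\in(0,1)$. With probability tending to one, for all admissible $(A,k)$ and all $\beta$ supported in a model of that type,*
$$\widehat L(\beta)-\widehat L(\beta^*)\ge e_+-\epsilon(|e_+|+\bar r_k),\qquad e_+=G_A((1+\epsilon)r_k)-L^*.$$

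**Lemma 5** *Assume (C1)–(C3) and fix $\epsilon\in(0,1)$. For every sequence of admissible types $(A,k)$, with probability tending to one some model $S$ of that type satisfies*
$$\widehat L(\widehat\beta_S)-\widehat L(\beta^*)\le e_-+\epsilon(|e_-|+\bar r_k),\qquad e_-=G_A((1-\epsilon)r_k)-L^*.$$

Consistency is thus governed by the sign of the deterministic quantity
$$\Gamma_n(x)=\min_{(A,k)\ne(S^*,0)}\frac{n\{G_A(xr_k)-L^*\}+a_n(|A|+k-q)}{n\bar r_k+a_n\big||A|+k-q\big|}, \tag{3}$$
where the minimum is over admissible types.

**Theorem 6** *Assume (C1)–(C3).*

*(i) If $\liminf\Gamma_n(x)>0$ for some $x>1$, then $\Pr(\widehat S=S^*)\to1$.*

*(ii) If $\limsup\Gamma_n(x)<0$ for some $x\in(0,1)$, then $\Pr(\widehat S=S^*)\to0$.*

The boundary becomes explicit for a fixed true model. Let $\bar L(b,\sigma)=\mathbb EH(V^Tb+\sigma N)$, where $N$ is standard normal and independent of $V$.

**(C4)** The law of $V$ does not depend on $n$, and $\bar L$ has a second-order Taylor expansion at $(b^*,0)$.

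Let $f/2$ be the coefficient of $\sigma^2$ in this expansion. If $V^Tb^*$ has a bounded density that is continuous at 1, then $f$ is its value there. Put
$$\nu=\frac{L^*}{f},\qquad \bar\nu=\sup_{r>0}\frac{L^*-G_{S^*}(r)}{r},\qquad \delta=\min_{A\subsetneq S^*}\frac{G_A(0)-L^*}{q-|A|}.$$
By (C2), $\delta$ is positive and at most a constant times $\beta_{\min}^2$.

**Corollary 7** *Assume (C1), (C2), (C4), $p\to\infty$ and $\log p=o(n)$. Consider either of two searches:*

*(a) $q<M_n=o(\min\{p,n/\log p\})$, with $\nu_0=\nu$;*

*(b) $M_n=p$ and $\log n=o(\log p)$, with $\nu_0=\bar\nu$.*

*Then $\Pr(\widehat S=S^*)\to1$ if*
$$\liminf a_n/\log p>\nu_0\quad\text{and}\quad\limsup a_n/n<\delta,$$
*and $\Pr(\widehat S=S^*)\to0$ if $\limsup a_n/\log p<\nu_0$ or $\liminf a_n/n>\delta$.*

The proof shows that $\max(\nu,L^*/\log2)\le\bar\nu<\infty$. An unrestricted search therefore costs only a constant factor in the penalty, and this factor exceeds one when $f>\log2$.

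For the exponential regime, let $\alpha^*$ be the supremum of those $\alpha\ge0$ for which some $s\ge0$ satisfies
$$G_A(k\alpha)+s(|A|+k)\ge L^*+sq\qquad\text{for all }A\subseteq S^*\text{ and integers }k\ge0. \tag{4}$$

**Corollary 8** *Assume (C1), (C2), (C4), $M_n=p$ and $(\log p)/n\to\alpha\in(0,\infty)$. Then $0<\alpha^*\le(\log2)/q$.*

*(i) If $\alpha<\alpha^*$ and $L^*/\delta$ is not an integer, then $\Pr(\widehat S=S^*)\to1$ for $a_n=sn$, with $s$ in a nonempty open interval.*

*(ii) If $\alpha>\alpha^*$, then $\Pr(\widehat S=S^*)\to0$ for every sequence $a_n$.*

No procedure can improve on the order $\log p\asymp n$ in general. If all features are independent and identically distributed and $S^*$ is drawn uniformly, the data carry at most $n\log2$ nats about $S^*$. Fano's inequality then requires $\log\binom pq\le(1+o(1))n\log2$.

### 3.4 Application to tuning parameter selection in penalized SVMs

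Let $\{\widehat\beta_\lambda\}$ be any family of estimators, with supports $\widehat S_\lambda$. Choose $\lambda$ to minimize $n\widehat L(\widehat\beta_\lambda)+a_n|\widehat S_\lambda|$ subject to $|\widehat S_\lambda|\le M_n$. Suppose some member has support $S^*$ and satisfies $n\widehat L(\widehat\beta_\lambda)\le n\widehat L(\beta^*)+a_n/2$, as the oracle estimator does. On the event of Theorem 2, inequality (7) below holds for all coefficient vectors at once. The selected member therefore has support $S^*$, and no refitting is needed.

## 4. An example

Suppose the classes are equally likely and the relevant features have law $N(\pm\theta,\Sigma)$ given $Y=\pm1$. Conditions (C2) and (C4) then hold. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Put $d_A=(\theta_A^T\Sigma_{AA}^{-1}\theta_A)^{1/2}$ and let $z_A$ solve $\phi(z_A)/\Phi(z_A)=d_A$, with $z_A=\infty$ if $d_A=0$. The best margin for the model $A$ is distributed as $(d_A+N)/(d_A+z_A)$. Hence
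$$G_A(0)=\Phi(z_A),\qquad \nu=\frac1{d_{S^*}(d_{S^*}+z_{S^*})}.$$

For Model 1 of Zhang et al. (2016a), these formulas give $\nu\approx1.577$ and $\delta\approx0.1203$. The table compares the range in Corollary 7(a) with four of their penalties $a_n=L_n\log n$. The percentages of correct selection in parentheses are from their Table 1.

| $n$, $p$ | $(\nu\log p,\ \delta n)$ | $L_n=1$ | $\log\log n$ | $\sqrt{\log n}$ | $\log n$ |
|---|---|---|---|---|---|
| 200, 2000 | (12.0, 24.1) | 5.3 (0) | 8.8 (34) | 12.2 (48) | 28.1 (31.5) |
| 300, 3000 | (12.6, 36.1) | 5.7 (2) | 9.9 (69) | 13.6 (93) | 32.5 (69.5) |
| 400, 4000 | (13.1, 48.1) | 6.0 (4) | 10.7 (77.5) | 14.7 (95.5) | 35.9 (95) |

Of these four, only $L_n=\sqrt{\log n}$ lies in the range at all three sample sizes, and it is the choice they recommend on empirical grounds. The comparison is only indicative, since our result is asymptotic and their search follows a solution path.

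## 5. Discussion

We have found the order of the consistent penalties under general conditions, and the exact boundary of consistency for Gaussian irrelevant features.

Some questions remain. Theorem 6 needs $q=o(\log p)$, and Corollary 8(i) excludes integer values of $L^*/\delta$, where two constraints in (4) may tie. Proposition 3 concerns this criterion and does not rule out other procedures that use weaker signals. Finally, the constants depend on the unknown distribution, and we have not studied their estimation or the computation of $\widehat S$.

## Appendix A.

Throughout, $C,c>0$ depend only on the constants in the conditions and may change from line to line. In the proofs of the corollaries they may also depend on the fixed law and on the limits assumed there. We use standard bounds for sub-Gaussian sums, maxima and nets, and Bernstein's inequality (Boucheron et al., 2013). We also use the entropy inequality
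$$\mathbb E_Q\psi\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{\psi}. \tag{5}$$
If $P$ is standard normal in any dimension and $\psi$ is $\theta$-Lipschitz, then Gaussian concentration and (5) give
$$\log\mathbb E_Pe^{\lambda(\psi-\mathbb E_P\psi)}\le\lambda^2\theta^2/2,\qquad|\mathbb E_Q\psi-\mathbb E_P\psi|\le\theta\sqrt{2\,\mathrm{KL}(Q\|P)}. \tag{6}$$

### A.1 Proofs for Section 3.2

Let $\xi=n^{-1/2}\sum_i\varepsilon_iY_iX_i$, where the $\varepsilon_i$ are independent random signs.

**Lemma 9** *Fix $\beta$, a bounded set $\mathcal D$ and $m\ge1$. With probability at least $1-e^{-m}$,*
$$\sup_{\Delta\in\mathcal D}|(\widehat L-L)(\beta+\Delta)-(\widehat L-L)(\beta)|\le\frac{4e}{\sqrt n}\Big\|\sup_{\Delta\in\mathcal D}|\xi^T\Delta|\Big\|_m .$$

**Proof.** The maps $z\mapsto H(Y_iX_i^T\beta+z)-H(Y_iX_i^T\beta)$ are 1-Lipschitz and vanish at zero. In the $L^m$ norm of the supremum, symmetrization costs a factor 2. Removing these maps costs another factor 2 by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Apply Markov's inequality to the $m$th power. ■

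**Proof of Lemma 1.** For $1\le k\le p$ and $j\ge0$, let $\rho_{kj}=2^j\sqrt{ka_n/n}$. Let $\mathcal D_{kj}$ consist of the vectors of norm at most $\rho_{kj}$ with at most $k$ nonzero coordinates outside $\{0\}\cup S^*$. On this set,
$$|\xi^T\Delta|\le\rho_{kj}\big(\|\xi_{\{0\}\cup S^*}\|+\sqrt k\max_l|\xi_l|\big).$$
By (B1), the $L^m$ norm of the right side is at most $C\rho_{kj}\{qm+k(m+\log p)\}^{1/2}$. Under (2), $qm$ may be replaced by $q+m$.

Take $m=t+j+2\log k$. In either case the expression in braces is at most $C(1+j)ka_n/C_1$, so the bound in Lemma 9 is at most $CC_1^{-1/2}\rho_{kj}^2$. The exceptional probabilities sum to less than $3e^{-t}$.

Let $\eta=\min(\mu/4,\mu\rho^2/4,1/8)$, and take $\beta=\beta^*+\Delta$ as in the statement. Put $\bar k=\max(k,1)$, so that $\bar ka_n\le n$. Use the smallest $j$ with $\Delta\in\mathcal D_{\bar kj}$. For $C_1$ large enough,
$$|(\widehat L-L)(\beta)-(\widehat L-L)(\beta^*)|\le\eta(\|\Delta\|^2+\bar ka_n/n).$$
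If $\|\Delta\|\le\rho$, then (B2) gives
$$\widehat L(\beta)-\widehat L(\beta^*)\ge\tfrac34\mu\|\Delta\|^2-\eta\bar ka_n/n.$$
At $\|\Delta\|=\rho$ this is at least $\mu\rho^2/2$. By convexity along rays, the difference is at least $\mu\rho\|\Delta\|/2$ when $\|\Delta\|>\rho$. Since $\sqrt\ell\,\beta_{\min}\le\min(\|\Delta\|,B)$, the lemma follows with $c_1=\mu\rho/(2B)$. ■

**Proof of Theorem 2.** Take $C=\max(C_1,B^2)$ and $c=\min(c_1/2,B^{-2})$, so that $B^2\le a_n\le n$. Work on the event of Lemma 1. Let $\beta$ have support $S\ne S^*$ with $|S|\le\min(M_n,n/a_n)$. Since $|S|-q=k-\ell$ and $k+\ell\ge1$,
$$n\widehat L(\beta)+a_n|S|\ge n\widehat L(\beta^*)+a_nq+\tfrac78a_n. \tag{7}$$
If $|S|>n/a_n$, the left side exceeds its value $n$ at $\beta=0$, so (7) holds again. On the other hand, (1) gives $\mathrm{SVMIC}(S^*)\le n\widehat L(\beta^*)+a_nq+a_n/2$. ■

**Proof of Proposition 3.** *Step 1: the distribution.* Let $U$ be uniform on $[-1,3]$. Let $Z\in\{-1,1\}$ have $\mathbb E(Z\mid U)=-1/2$ for $U\in(0,1)$ and $1/2$ otherwise. Take a random sign $Y$ and $\mathbf N\sim N(0,I_q)$, independent of each other and of $(U,Z)$. With $u=q^{-1/2}(1,\dots,1)^T$, define $X$ by
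$$YX=(Y,\ Uu+(I-uu^T)\mathbf N,\ Z).$$
Conditions (B1) and (2) hold. Since $\mathbb E\{YX1(U<1)\}=0$, the vector $\beta^*=(0,u,0)$ minimizes $L$.

Write $\Delta=(\Delta_0,xu+v,\gamma)$ with $v\perp u$ and $\|\Delta\|\le1/2$. Put
$$D=x+v^T\mathbf N+\Delta_0Y+\gamma Z,\qquad\tau=1-D/(1+x).$$
Then
$$\begin{aligned}\varrho_\Delta&:=H(U+YX^T\Delta)-H(U)+YX^T\Delta\,1(U<1)\\&=(1+x)|\tau-U|\,1(U\text{ lies between }1\text{ and }\tau).\end{aligned}$$
The joint density of $(U,Z)$ lies between $1/16$ and $3/16$. Let $\mathbb E'$ treat $Z$ as an independent random sign. Integrating over $U$ gives
$$\mathbb E\varrho_\Delta^m\le C\,\mathbb E'|D|^{m+1},\qquad \mathbb E\varrho_\Delta\ge c\,\mathbb E'\{D^21(|D|\le1/2)\}.$$
Under $\mathbb E'$, the variable $D$ has second moment $\|\Delta\|^2$ and is sub-Gaussian with scale $C\|\Delta\|$. Hence $L(\beta^*+\Delta)-L^*=\mathbb E\varrho_\Delta$ lies between $c\|\Delta\|^2$ and $C\|\Delta\|^2$ on a ball of absolute radius. This proves (B2).

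*Step 2: the error of the true model.* Put $\zeta=n^{-1}\sum_iY_iX_i1(U_i<1)$ and $\Psi(\Delta)=L(\beta^*+\Delta)-L^*-\zeta^T\Delta$. The moment bound gives Bernstein's inequality for $\varrho_\Delta$, with variance factor $C\|\Delta\|^3$ and scale $C\|\Delta\|$. Also $\varrho_\Delta$ is $\|X\|$-Lipschitz in $\Delta$. For fixed $C_2$, a net of mesh $1/n$ therefore gives, uniformly over $\|\Delta\|\le C_2\sqrt{q/n}$,
$$\widehat L(\beta^*+\Delta)-\widehat L(\beta^*)-\Psi(\Delta)=\frac qn\,O_p\Big\{\Big(\frac{q\log^2n}{n}\Big)^{1/4}+q^{-1/2}\Big\}=o_p(q/n). \tag{8}$$

Let $\zeta_\perp$ be the component of $\zeta$ in the directions $v\perp u$. Both $n\|\zeta\|^2/q$ and $n\|\zeta_\perp\|^2/q$ tend to $1/2$ in probability. Put $\widehat\Delta=\widehat\beta_{S^*}-\beta^*$. The remaining statements hold with probability tending to one.

By (8), (B2) and convexity, $\|\widehat\Delta\|\le C\sqrt{q/n}$, the ridge term being $O(1/n)$. Comparing with a small multiple of $\zeta_\perp$ in (1) gives $\Psi(\widehat\Delta)\le-cq/n$. Since $\Psi(\widehat\Delta)\ge-\|\zeta\|\|\widehat\Delta\|$, we obtain $\|\widehat\Delta\|\ge c\sqrt{q/n}$.

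*Step 3: the gain from the last feature.* The function $\chi(y)=\mathbb E\{Z1(U<y)\}$ is nonnegative, and equals $|y-1|/8$ on $[0,2]$. At a small $\Delta$ with $\gamma=0$, the variable $\tau$ is independent of $(U,Z)$. Hence
$$\partial L/\partial\gamma=-\mathbb E\chi(\tau)\le-c\,\mathbb E\{|D|1(|D|\le1/2)\}\le-c\|\Delta\|.$$
This derivative is $C$-Lipschitz in $\gamma$, because $U$ has a bounded density given $Z$. Giving $\widehat\Delta$ a last coordinate $\gamma>0$ thus changes $\Psi$ by at most
$$-c\gamma\sqrt{q/n}+C\gamma^2+\gamma\,O_p(n^{-1/2}).$$
Take $\gamma$ to be a small multiple of $\sqrt{q/n}$. By (8) and (1), the full model lowers $n\widehat L$ by at least $cq$. It beats $S^*$ whenever $a_n$ is smaller than this. ■

### A.2 Proofs for Section 3.3

Write $R=R(b,\sigma)=(\|b-b^*\|^2+\sigma^2)^{1/2}$. If $\beta$ equals $b$ on $\{0\}\cup S^*$ and its other coordinates have norm $\sigma$, then $L(\beta)=\bar L(b,\sigma)$ and $\|\beta-\beta^*\|=R$. Since $L$ is convex and $C$-Lipschitz, (C2) gives
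$$\mu\min(R^2,\rho R)\le\bar L(b,\sigma)-L^*\le CR^2 \tag{9}$$
for all $(b,\sigma)$. For $t>0$ define
$$F_t(v)=-t^{-1}\log\mathbb Ee^{-tH(v^Tb+\sigma N)},\qquad \varphi_t(v,w)=e^{tF_t(v)-tH(v^Tb+\sigma w)}.$$
Let $Q_t(\cdot\mid v)$ have density $\varphi_t(v,\cdot)$ with respect to $N(0,1)$.

**Lemma 10** *Assume (C1)–(C2) and write $g=g(b,\sigma;r)$.*

*(a) We have $\bar L-\sigma\sqrt{2r}\le g\le\bar L$, and $G_A(r)=0$ for $r>\log2$. For each $R_0$ there is $C_0$ such that $R^2\le C_0(g-L^*)+C_0^2r$ whenever $R\le R_0$.*

*(b) If $r'>r$ and $h=\sqrt{2r'}-\sqrt{2r}$, then*
$$g\Big(\frac b{1+\sigma h},\frac\sigma{1+\sigma h};r'\Big)\le\frac g{1+\sigma h}.$$

*(c) There is a constant $R_1$ such that $R\ge R_1$ and $g\le3$ imply $r\ge c$. In that case, for each $\epsilon\in(0,1)$, some positive multiple $(b',\sigma')$ of $(b,\sigma)$ has norm at most $C/\epsilon$ and satisfies $g(b',\sigma';(1+\epsilon)r)\le C/(\epsilon R)$.*

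*(d) If $\sigma,r>0$ and $\eta\in(0,1)$, there is $t$ with $\sqrt{r/2}\le t\sigma\le\sqrt r/\eta$, $I(Q_t)\le r$, and*
$$\mathbb EF_t(V)-r/t\le g\le\mathbb E_{Q_t}H(V^Tb+\sigma W)\le\mathbb EF_t(V)-r/t+\eta\sigma\sqrt r.$$
*Moreover $g=\sup_{t>0}\{\mathbb EF_t(V)-r/t\}$.*

**Proof.** (a) The first claim follows from (6) and Jensen's inequality. For the second, take $b=0$, $\sigma=1/h$, and $W$ normal conditioned to exceed a small $h>0$. For the third, (9) gives, with $c_0=\mu\min(1,\rho/R_0)$,
$$g-L^*\ge c_0R^2-R\sqrt{2r}\ge c_0R^2/2-r/c_0.$$

(b) Replacing $W$ by $W+h$ changes $I$ by $h\mathbb EW+h^2/2$, which is at most $h\sqrt{2r}+h^2/2=r'-r$. Now use the identity
$$H\Big(\frac{y+\sigma h}{1+\sigma h}\Big)=\frac{H(y)}{1+\sigma h}.$$

(c) Take $R_1=\max\{B,6/(\mu\rho)\}$. By (9) and (a), $\sigma\sqrt{2r}\ge\mu\rho R/2$. Since $\sigma\le R$, this gives $r\ge c$. Apply (b) with $r'=(1+\epsilon)r$, for which $\sigma h\ge\epsilon\mu\rho R/6$, and note that $\|(b,\sigma)\|\le2R$.

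(d) The first inequality holds for every $t$ by (5). Let $K_v$ be the divergence of $Q_t(\cdot\mid v)$ from $N(0,1)$. By Jensen's inequality and (6),
$$K_v=t\{F_t(v)-\mathbb E_{Q_t}(H\mid v)\}\le t\sigma\sqrt{2K_v}.$$
Thus $K_v\le2t^2\sigma^2$, and $I(Q_t)$ is continuous in $t$ by dominated convergence.

Choose the largest $t\le\sqrt r/(\eta\sigma)$ with $I(Q_t)\le r$. Then $t\sigma\ge\sqrt{r/2}$. Either $I(Q_t)=r$ or $t$ is the endpoint, and in both cases $\{r-I(Q_t)\}/t\le\eta\sigma\sqrt r$. The identity $\mathbb E_{Q_t}H=\mathbb EF_t-I(Q_t)/t$ gives the last inequality. Let $\eta\to0$ for the final claim. ■

Put $\omega_k=n\bar r_k$. By (C3), for large $n$ we have $\omega_k\ge\log p$ and $\omega_k\ge k\log(p/M_n)$. Therefore
$$\max_{k\le M_n}\frac{q+1+k}{\omega_k}\to0,\qquad\sum_{k\le M_n}e^{-c\omega_k}\to0\quad\text{for every }c>0. \tag{10}$$

**Proof of Lemma 4.** Let $r_{\max}=\max(1,\sup_nr_1)$, and note that $\widehat L(\beta^*)=L^*+o_p(1)$. If $\bar r_k>r_{\max}$, then $e_+=-L^*$, and the claim follows from $\widehat L\ge0$. So assume $\bar r_k\le r_{\max}$. We fix $R_0>\max(2R_1,\sqrt{r_{\max}})$ large in terms of $\epsilon$, and then $\eta\le1/4$ small in terms of $\epsilon$ and $R_0$.

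*Step 1: bounds on a net.* Let $\rho_j=2^j\sqrt{\bar r_k}$ for $j\ge0$. For each $(A,k,j)$, consider the pairs $(b,z)\in\mathbb R^{q+1}\times\mathbb R^k$ with $b$ vanishing on $S^*\setminus A$ and $R(b,\|z\|)\le\min(\rho_j,R_0)$. Take an $\eta\rho_j$-net inside this set with at most $(3/\eta)^{q+1+k}$ points.

A net point and a set $T$ of $k$ irrelevant features determine a vector $\beta'$. Put $\sigma=\|z\|$. If $\sigma>0$, let $t$ and $F=F_t$ come from Lemma 10(d) with $r=r_k$. If $\sigma=0$, put $F(v)=H(v^Tb)$ and $1/t=0$. Consider three statements:
$$|\widehat L(\beta)-\widehat L(\beta')|\le C\eta\rho_j^2\quad\text{for all $\beta$ supported in $S^*\cup T$ with }\|\beta-\beta'\|\le\eta\rho_j, \tag{11}$$
$$\widehat L(\beta')\ge\frac1n\sum_iF(V_i)-\{1+\eta(1+j)\}\frac{r_k}t, \tag{12}$$
$$\frac1n\sum_iF(V_i)-\widehat L(\beta^*)\ge\mathbb EF(V)-L^*-\eta\rho_j^2. \tag{13}$$

For (11), convexity and (9) show that $L$ is $C\rho_j$-Lipschitz within distance $2\rho_j$ of $\beta^*$. The norm of $\xi$ restricted to $\{0\}\cup S^*\cup T$ has $L^m$ norm at most $C\sqrt{q+k+m}$. Lemma 9 with $m=2\omega_k+j$ then shows that (11) fails with probability at most $\exp(-2\omega_k-j)$.

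Statement (12) is trivial if $\sigma=0$. Otherwise $\exp\{t\sum_iF(V_i)-tn\widehat L(\beta')\}$ has mean one given the $V_i$. By Markov's inequality, (12) fails with probability at most $\exp[-\{1+\eta(1+j)\}\omega_k]$.

For (13), (6) gives $|F(v)-H(v^Tb^*)|\le|v^T(b-b^*)|+\sigma(1+t\sigma/2)$. The summands are thus sub-Gaussian with scale $C\rho_j/\eta$, and (13) fails with probability at most $\exp(-c\eta^44^j\omega_k)$. This event does not depend on $T$.

There are at most $\exp(\omega_k+k)$ sets $T$. By (10), for each $(k,j)$ there are $\exp\{o(\omega_k)\}$ choices of $A$ and the net point. A union bound shows that (11)–(13) hold for all choices with probability tending to one.

*Step 2: bounded coefficients.* Let $\|\beta-\beta^*\|\le R_0$. Take the smallest $j$ with $\|\beta-\beta^*\|\le\rho_j$, and a net point within $\eta\rho_j$ of $\beta$. Its radius $R$ satisfies $\rho_j\le\max(4R,\sqrt{\bar r_k})$. We also have $(1+j)r_k/t\le\sqrt2\rho_j^2$. Combining (11)–(13) with Lemma 10(d),
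$$\widehat L(\beta)-\widehat L(\beta^*)\ge g(b,\sigma;r_k)-L^*-C\eta(R^2+\bar r_k). \tag{14}$$
By Lemma 10(a), the right side is at least $(1-CC_0\eta)(g-L^*)-C\eta(C_0^2+1)\bar r_k$. Since $g-L^*\ge e_+$, the claim follows for small $\eta$.

*Step 3: large coefficients.* Let $\|\beta-\beta^*\|>R_0$. If $\widehat L(\beta)\ge2$, the claim holds because $G_A\le1$.

Otherwise, since $\widehat L(0)=1$ and $\|\beta^*\|<R_0$, the segment from $0$ to $\beta$ contains a point at distance $R_0$ from $\beta^*$ with empirical loss at most 2. Applying (14) to this point gives $(b,\sigma)$ with $R\ge R_0/2$ and $g(b,\sigma;r_k)\le3$. By Lemma 10(c), $r_k\ge c$ and
$$G_A((1+\epsilon)r_k)\le C/(\epsilon R_0)\le\epsilon r_k/2.$$
Thus $e_+-\epsilon\bar r_k\le-L^*-\epsilon c/2$, and the claim again follows from $\widehat L\ge0$. ■

**Proof of Lemma 5.** *Step 1: choice of coefficients.* Let $r'=\min\{(1-\epsilon)r_k,1\}$ and $r=(1+\epsilon)r'$. Since $G_A(1)=0$, we have $G_A(r')=L^*+e_-$. Take a near-minimizer for $G_A(r')$. If its radius exceeds a large constant depending on $\epsilon$, then $\bar r_k\ge c$ and we replace it by the multiple in Lemma 10(c). In either case we obtain $(b,\sigma)$, with $b$ vanishing on $S^*\setminus A$, such that
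$$R\le C_\epsilon,\qquad g(b,\sigma;r)-L^*\le e_-+\epsilon\bar r_k/2,\qquad R^2\le C_\epsilon(|e_-|+\bar r_k).$$
The last bound comes from Lemma 10(a).

The ridge term in (1) contributes $O(1/n)=o(\bar r_k)$. So it suffices to find, for each fixed $\eta\in(0,1)$, a vector $\beta$ of bounded norm, supported in a model of type $(A,k)$, with
$$\widehat L(\beta)-\widehat L(\beta^*)\le g(b,\sigma;r)-L^*+\eta\sigma\sqrt r+o_p(R^2+\bar r_k). \tag{15}$$
Note that $R/\sqrt n=o(R^2+\bar r_k)$, because $\omega_k\to\infty$. If $k=0$, we may take $\sigma=0$ by Jensen's inequality. If $\sigma=0$, then (15) follows from Chebyshev's inequality. So assume $k\ge1$ and $\sigma>0$. Take $t$ from Lemma 10(d), and write $\theta=t\sigma$ and $\varphi=\varphi_t$.

*Step 2: a change of measure.* Form $k$ disjoint blocks of $d=\lfloor(p-q)/k\rfloor$ irrelevant features. For large $n$,
$$k\log d\ge(1-\epsilon^2)\omega_k\ge nr.$$
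A word $\tau\in\{1,\dots,d\}^k$ selects one feature from each block. Let $W_i(\tau)$ be $Y_i/\sqrt k$ times the sum of the selected features in observation $i$. Put
$$\mathcal M=\min_\tau\sum_i\{H(V_i^Tb+\sigma W_i(\tau))-H(V_i^Tb^*)\}.$$
Let $P$ be the true law of the data. Let $P_\tau$ have density $\prod_i\varphi(V_i,W_i(\tau))$ with respect to $P$, and let $\bar P$ be the average of the $P_\tau$. All these measures give $\mathbf V=(V_1,\dots,V_n)$ the same law. We claim that
$$\mathrm{KL}(\bar P\|P)=o(\omega_k). \tag{16}$$

By symmetry, the divergence equals $\mathbb E_{P_{\tau_0}}\log(d\bar P/dP)$ for any fixed word $\tau_0$. Let $Z_i\in\mathbb R^k$ hold the features selected by $\tau_0$, multiplied by $Y_i$. For $J\subseteq\{1,\dots,k\}$, let $\varphi_J(V_i,\cdot)$ be the conditional density of $Z_{i,J}$ under $P_{\tau_0}$ with respect to the standard normal law. Put $\iota_J=\sum_i\log\varphi_J(V_i,Z_{i,J})$.

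At most $d^{k-|J|}$ words agree with $\tau_0$ exactly on $J$. Jensen's inequality, applied to the features not selected by $\tau_0$, gives
$$\mathrm{KL}(\bar P\|P)\le\mathbb E_{P_{\tau_0}}\log\sum_Jd^{-|J|}e^{\iota_J}.$$
The coordinates of $Z_i$ are exchangeable given $V_i$. By convexity of the divergence, the successive terms in its chain rule are therefore nondecreasing, as in Han (1978). Hence
$$\mathbb E_{P_{\tau_0}}\iota_J\le(|J|/k)\,nI(Q_t)\le|J|\log d,$$
and so
$$\mathrm{KL}(\bar P\|P)\le k\log2+\mathbb E_{P_{\tau_0}}\max_J(\iota_J-\mathbb E_{P_{\tau_0}}\iota_J).$$

The function $\psi=\log\varphi_J(v,\cdot)$ is $\theta$-Lipschitz, and $e^\psi$ has Gaussian mean one. By (6), the Gaussian mean of $\psi$ lies in $[-\theta^2/2,0]$, and that of $e^{2\psi}$ is at most $e^{2\theta^2}$. The Cauchy–Schwarz inequality gives
$$P_{\tau_0}(|\psi|>\theta^2/2+\theta y)\le\sqrt2\,e^{\theta^2-y^2/4},\qquad y>0.$$
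As $\theta\le\sqrt r/\eta$ and $r\le2$, each centered $\iota_J$ is sub-Gaussian with scale $C_\eta\sqrt{nr}$. The expected maximum over $2^k$ sets is at most $C_\eta\sqrt{k\omega_k}$. Now (10) proves (16).

*Step 3: return to the true law.* Given $\mathbf V$, the variable $\mathcal M$ is a $\sigma\sqrt n$-Lipschitz function of the irrelevant features. Let $K_{\mathbf V}$ be the divergence between the conditional laws under $\bar P$ and $P$. By (16), $K_{\mathbf V}=o_p(\omega_k)$. The two parts of (6) give, under $P$,
$$\mathcal M\le\mathbb E_{\bar P}(\mathcal M\mid\mathbf V)+\sigma\sqrt{2nK_{\mathbf V}}+O_p(\sigma\sqrt n).$$
Under $P_\tau$, bound the minimum by its value at $\tau$. This gives
$$\mathbb E_{\bar P}(\mathcal M\mid\mathbf V)\le\sum_i\big[\mathbb E_{Q_t}\{H(V_i^Tb+\sigma W)\mid V_i\}-H(V_i^Tb^*)\big].$$
The summands are independent. By (6) and $K_v\le2\theta^2$, they are at most $|V_i^T(b-b^*)|+\sigma(1+2\theta)$ in absolute value. By Lemma 10(d), their mean is at most $g-L^*+\eta\sigma\sqrt r$. Chebyshev's inequality now gives (15), for the vector with coefficient $\sigma/\sqrt k$ on each feature of the minimizing word. ■

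**Proof of Theorem 6.** Let $D$ denote the denominator in (3), so that $D\ge\log p\to\infty$. Let $\gamma\in(0,1)$ be such that eventually $\Gamma_n(x)\ge\gamma$ in case (i), or $\Gamma_n(x)\le-\gamma$ in case (ii). Take $\epsilon<\min(|x-1|,\gamma/5)$.

(i) Every admissible type other than $(S^*,0)$ satisfies $ne_+\ge\gamma D-a_n(|A|+k-q)$. The right side is at most $2D$ in absolute value, and $y\mapsto y-\epsilon|y|$ is increasing. By Lemma 4 and (1), with probability tending to one,
$$\mathrm{SVMIC}(S)-\mathrm{SVMIC}(S^*)\ge(\gamma-3\epsilon)D-B^2/2>0$$
for all $S\ne S^*$ with $|S|\le M_n$.

(ii) Apply Lemma 5 to a type attaining the minimum in (3). In the same way, some model $S$ of this type satisfies
$$\mathrm{SVMIC}(S)\le n\widehat L(\beta^*)+a_nq-(\gamma-3\epsilon)D.$$
Lemma 4 for the type $(S^*,0)$ gives $\mathrm{SVMIC}(S^*)\ge n\widehat L(\beta^*)+a_nq-\epsilon\log p$. So $S$ beats $S^*$ with probability tending to one. ■

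**Proof of Corollary 7.** *Step 1: small rates.* We show that, as $r\to0$,
$$G_A(r)\to G_A(0),\qquad L^*-G_{S^*}(r)=(\nu+o(1))r. \tag{17}$$
By Lemma 10(c), near-minimizers have $R<R_1$ for small $r$. Lemma 10(a) then gives the first statement, and shows that only $R=O(\sqrt r)$ matters for the second.

Let $U=V^Tb^*$. Jensen's inequality gives $\bar L(b^*,\sigma)-L^*\ge\sigma\Pr(U=1)/\sqrt{2\pi}$, so $\Pr(U=1)=0$ by (9). Differentiating $L(y\beta^*)$ at $y=1$ gives $\mathbb E\{U1(U<1)\}=0$. Hence $\Pr(U<1)=L^*$. This number is positive, since otherwise $2\beta^*$ would also minimize $L$.

For $\sigma>0$ put
$$\psi(V,w)=\sigma^{-1}\{H(V^Tb+\sigma w)-H(V^Tb)\}+w1(U<1).$$
Then $|\psi|\le|w|$, and $\psi\to0$ almost surely as $R\to0$. Let $\bar\psi$ be $\psi$ minus its Gaussian mean given $V$. For $I(Q)\le r$ and $0<\lambda\le1$, (5) gives
$$|\mathbb E_Q\bar\psi|\le r/\lambda+\lambda\,\mathbb E\{\bar\psi(V,N)^2e^{|\bar\psi(V,N)|}\}.$$
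The last expectation tends to zero by dominated convergence. Taking $\lambda$ to be an arbitrarily large multiple of $\sqrt r$ shows that $\mathbb E_Q\bar\psi=o(\sqrt r)$, uniformly in $Q$.

By (6) and the Cauchy–Schwarz inequality, $\mathbb E_Q\{W1(U<1)\}\le\sqrt{2rL^*}$, and a shift of the mean on $\{U<1\}$ attains this bound. Thus, uniformly for $R=O(\sqrt r)$,
$$g(b,\sigma;r)=\bar L(b,\sigma)-\sigma\sqrt{2rL^*}+o(r).$$
The quadratic form in (C4) is positive definite by (C2). It has no mixed term in $b$ and $\sigma$, because $\bar L$ is even in $\sigma$. Minimizing $f\sigma^2/2-\sigma\sqrt{2rL^*}$ proves (17). With Lemma 10(a), this also gives $\max(\nu,L^*/\log2)\le\bar\nu<\infty$.

In case (b) we now replace $M_n$ by $n$, so that (C3) holds. This does not change $\widehat S$ when $a_n\ge1$, and failure in the smaller space implies failure in the larger one.

*Step 2: success.* We have $nr_k\le k\log p$. By (17) in case (a), and by the definition of $\bar\nu$ in case (b), there are $x>1$ and $\gamma>0$ such that eventually
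$$n\{L^*-G_{S^*}(xr_k)\}\le(1-\gamma)a_nk\qquad\text{for all }k\le M_n.$$
The denominator in (3) is at most $Ca_n(k+q)$. Since $G_A\ge G_{S^*}$, the numerator is at least $\gamma a_nk/2$ if $A=S^*$ or $k\ge2q/\gamma$. For the finitely many remaining types, $r_k\to0$ and the numerator is at least $(n\delta-a_n)(q-|A|)-o(n)\ge cn$. Theorem 6(i) applies.

*Step 3: failure.* If $\liminf a_n/n>\delta$, use the type $(A,0)$ with $A$ attaining $\delta$.

Suppose instead that $\limsup a_n/\log p<\nu_0$, and take $x<1$ close to 1. In case (a), the type $(S^*,1)$ has numerator $a_n-(x\nu+o(1))\log p$ and denominator $O(\log p)$. In case (b), choose $r$ with $\{L^*-G_{S^*}(r)\}/r>\limsup a_n/\log p$, and let $k=\lceil nr/(x^2\log p)\rceil$. Then $r_k\to r/x^2$, so the type $(S^*,k)$ has numerator at most $-cn$ and denominator $O(n)$. In every case Theorem 6(ii) applies. ■

**Proof of Corollary 8.** As before, we may take $M_n=n$. For each fixed $k$ we have $r_k\to k\alpha$.

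(ii) It suffices to treat subsequences along which $a_n/n\to s\in[0,\infty]$. If $s=\infty$, the ratio in (3) for $(\emptyset,0)$ tends to $-1$. Otherwise take $\alpha'\in(\alpha^*,\alpha)$ and a type that violates (4) at $(\alpha',s)$. This type gives $\limsup\Gamma_n(x)<0$ for $x\in(\alpha'/\alpha,1)$. Apply Theorem 6(ii).

For small $\alpha$, Theorem 2 with $t=\sqrt n$ supplies a consistent penalty, so (ii) implies $\alpha^*>0$. The type $(\emptyset,q)$ violates (4) when $q\alpha>\log2$, so $\alpha^*\le(\log2)/q$.

(i) First observe that
$$0<G_A(r)<G_A(0)\quad\Longrightarrow\quad G_A(r')<G_A(r)\ \text{ for all }r'>r. \tag{18}$$
Indeed, near-minimizers at $r$ have $\sigma$ bounded away from zero by Lemma 10(a), and Lemma 10(b) then applies.

Choose $\alpha<\alpha_1<\alpha_2<\alpha^*$ and $s$ satisfying (4) at $\alpha_2$, hence also at $\alpha_1$. Large $k$ forces $s>0$, and $k=0$ forces $s\le\delta$. Suppose equality holds at $\alpha_1$ for a type $(A,k)\ne(S^*,0)$. There are two cases.

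- If $k=0$, then $s=\delta$. Decreasing $s$ makes this inequality strict.
- If $k\ge1$, then $G_A(k\alpha_1)=G_A(k\alpha_2)$. This value is below $G_A(0)$, because $(A,0)$ satisfies (4) and $sk>0$. By (18) it is zero. Thus $L^*/s=|A|+k-q$ is a positive integer, and increasing $s$ makes this inequality strict.

Since $L^*/\delta$ is not an integer, the two cases cannot both occur. As $G_A\ge0$, only finitely many types can be close to equality. Hence there is an open interval of $s$ on which (4) is strict at $\alpha_1$ for every type other than $(S^*,0)$.

For such $s$, take $a_n=sn$ and $1<x<\alpha_1/\alpha$. The ratio in (3) has a positive lower limit for each fixed type. For large $k$ it is at least $\{s(k-q)-1\}/\{k\alpha_1+s(k+q)\}$, which is bounded away from zero. Theorem 6(i) completes the proof. ■
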